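# Exact Convergence Thresholds of Primal-Dual Proximal Methods for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unifying Primal-Dual Proximal (UPP) framework of Ou and Lu describes a distributed method by three matrices: a preconditioner, a penalty and a dual gain. We ask which constant choices of these matrices converge on every smooth nonconvex problem. We give a frequency-domain test that answers this question on every undirected network, up to the boundary of the convergence region. If the test holds, UPP reaches stationarity at rate $O(1/T)$, and converges linearly under the Polyak-Łojasiewicz (P-Ł) condition. If it fails, UPP does not converge on a quadratic, or it has a periodic orbit after an arbitrarily small enlargement of the curvature bounds. We solve the test in closed form, boundary included, for three families of methods. This gives necessary and sufficient nonconvex stepsize conditions for EXTRA on all networks, for exact diffusion on poorly connected networks, and for gradient tracking on vertex-transitive networks.

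## I. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^p} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
in which $f_i$ is $M$-smooth and known only to node $i$ of a connected network with $N\ge2$ nodes.

For convex $f_i$, standard methods include EXTRA [2], DIGing [3], Aug-DGM [4] and exact diffusion [5]. Their admissible parameters have been studied closely. Li and Yan [6] enlarge the stepsize range of EXTRA, and Tian, Chai and Xu [7] give exact worst-case rates of gradient tracking under strong convexity.

For nonconvex $f_i$, the analyses in [8]–[12] give sufficient conditions. The best of these allow stepsizes proportional to the spectral gap, with unoptimized constants. Ou and Lu [1] place many such methods in one framework, UPP, whose three matrices can be chosen separately. This raises the question: *exactly which triples of matrices converge on all nonconvex problems?* For gradient descent with stepsize $\mu$, the answer is $\mu M<2$. We know of no earlier counterpart for UPP or for any of the four methods above.

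Our contributions are as follows.

1. We characterize the convergent triples on every network, up to the boundary of the region (Theorems 1 and 2). The matrices need not commute, so node-dependent stepsizes are included.
2. For commuting matrices, we derive explicit necessary inequalities and prove them sufficient for three families (Theorem 3). Table I lists the resulting thresholds.
3. We determine, on every network, the order of the iteration complexity of the single-inner-loop realization UPP-SC with a scalar stepsize (Theorem 4).

| Method | Convergent if and only if $\mu M$ is less than | Scope |
|---|---|---|
| EXTRA | $\min\{\frac{1-\sigma_2}{2},\frac{5+3\sigma_N}{4}\}$ | every network |
| Exact diffusion | $\frac{1-\sigma_2}{1+\sigma_2}$ | $\sigma_N\ge0$, $\sigma_2\ge\frac79$ |
| DIGing | $\min\{1-\sigma_2,\frac{(1+\sigma_N)^2}{2}\}$ | vertex-transitive |
| Aug-DGM | $\min\{\frac{1-\sigma_2}{\sigma_2},2\}$ | vertex-transitive, $\sigma_N>0$ |

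*Table I. Thresholds on the class of all $M$-smooth problems. The symmetric mixing matrix $W$ has eigenvalues $1>\sigma_2\ge\dots\ge\sigma_N>-1$. In the last two rows, sufficiency does not require transitivity.*

The test uses Zames–Falb multipliers [13], which were applied to strongly convex optimization in [14]; see [15] for a related distributed analysis. The closest result is that of Kharitenko and Scherer [16]. They prove by duality that the multiplier test is exact for a stable linear system when all dimensions are allowed. Cycles built from harmonics in orthogonal planes appear in [17], [18]. We use both ideas.

The nonconvex problem needs further arguments. There is no equilibrium around which to prove stability, and an individual $f_i$ may be unbounded below. Moreover, the network average can drift arbitrarily far, and this drift interacts with the disagreement between nodes.

Section II formulates the problem, and Section III develops the test. Section IV describes the three families. Section V states the results, Section VI gives examples, and Section VII concludes.

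*Notation:* Let $J=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $K=I-J$. An $N\times N$ matrix acts on stacked vectors $\mathbf x=(x_1,\dots,x_N)$ through its Kronecker product with $I_p$. We write $\bar x$ for the average of the $x_i$, $\tilde f(\mathbf x)=\sum_if_i(x_i)$, and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm j$ for the imaginary unit. Constants denoted by $C$ may change between lines.

## II. Problem Formulation

Fix $0<m\le M$ and put $\ell=m+M$. Let $\mathcal F_{m,M}$ consist of the differentiable functions $h$ for which $h+\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-h$ are convex. The case $m=M$ is the class of all $M$-smooth functions.

**Assumption 1.** Each $f_i\in\mathcal F_{m,M}$, and $f^*=\inf f>-\infty$.

With constant parameters, UPP is
$$\mathbf x^{k+1}=\mathbf x^k-G\big(\nabla\tilde f(\mathbf x^k)+\mathbf q^k+D\mathbf x^k\big),\qquad \mathbf q^{k+1}=\mathbf q^k+E\mathbf x^{k+1},\tag{2}$$
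with $J\mathbf q^0=0$. The scalars $\rho,\theta$ of [1] have been absorbed into $D$, $E$ and $\mathbf q$.

**Assumption 2.** The matrices $G\succ0$ and $D,E\succeq0$ are symmetric of size $N$, and $\operatorname{Null}(D)=\operatorname{Null}(E)=\operatorname{span}(\mathbf 1)$.

Assumption 2 holds throughout. We measure progress by
$$\Gamma(\mathbf x)=\|J\nabla\tilde f(\mathbf x)\|^2+mM\|K\mathbf x\|^2.$$
We call UPP *convergent on* $\mathcal F_{m,M}$ if $\Gamma(\mathbf x^k)\to0$ in every dimension, for every problem satisfying Assumption 1, and from every initial point. Prescribing $\mathbf q^0$ does not change this notion, because a shift of $\mathbf q^0$ amounts to adding linear terms with sum zero to the $f_i$.

## III. Development of the Test

### A. Eliminating the dual variable

Put $\mathbf u^k=\nabla\tilde f(\mathbf x^k)$, $\mathbf v^k=\mathbf x^{k+1}-\mathbf x^k$ and $\Delta\mathbf u^k=\mathbf u^{k+1}-\mathbf u^k$. Solving (2) for $\mathbf q^k$ shows that UPP is equivalent to
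$$J\mathbf u^k=-JG^{-1}\mathbf v^k,\qquad \Delta\mathbf u^k=-G^{-1}(\mathbf v^{k+1}-\mathbf v^k)-D\mathbf v^k-E\mathbf x^{k+1}.\tag{3}$$
For $z\ne1$ and $X\in\mathbb C^N$, these equations are solved by $\mathbf x^k=Xz^k$ and $\mathbf u^k=Uz^k$, where
$$U=-Z(z)X,\qquad Z(z)=(z-1)G^{-1}+D+\frac{z}{z-1}E.$$
When $z=\exp(\mathrm j\omega)$ with $\omega\in(0,\pi]$, we call this solution a *harmonic*.

### B. Interpolation

For points $x,x'$ and vectors $u,u'$, with differences $\Delta x=x'-x$ and $\Delta u=u'-u$, define
$$R(x,u;x',u')=\tfrac12\langle u+u',\Delta x\rangle+\tfrac1{2\ell}\langle M\Delta x-\Delta u,\ \Delta u+m\Delta x\rangle.$$

**Lemma 1.** (i) Finitely many triples $(x^k,u^k,h^k)$ are the points, gradients and values of some $h\in\mathcal F_{m,M}$ if and only if $h^l-h^k\le R(x^k,u^k;x^l,u^l)$ for all $k,l$.

(ii) Given $h\in\mathcal F_{m,M}$ and a finite set, some $\hat h\in\mathcal F_{m,M}$ with $\hat h\ge h$ has the same values and gradients on that set, and has $Mx-\nabla\hat h(x)$ bounded. In particular, $\hat h$ is coercive.

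*Proof.* Membership in $\mathcal F_{m,M}$ means that $\psi=\frac M2\|\cdot\|^2-h$ is convex and $\ell$-smooth. By [19], finite data are interpolated by such a $\psi$ exactly when all pairs satisfy
$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla\psi(x')-\nabla\psi(x)\|^2.$$
This rearranges to (i).

For (ii), replace $\psi$ by its infimal convolution with $\varrho\|\cdot\|$, for large $\varrho$. This adds the indicator of a ball to the conjugate, so smoothness is preserved and the gradient is bounded by $\varrho$. The new function is at most $\psi$, and agrees with it to first order wherever $\|\nabla\psi\|\le\varrho$. ∎

### C. The test

On a harmonic, the value of $R$ at node $i$ between times $k$ and $k+n$ is
$$R_{i,n}(\omega,X)=-\sin(n\omega)\operatorname{Im}(\overline{U_i}X_i)+\frac{1-\cos n\omega}{\ell}\operatorname{Re}\big[\overline{(MX_i-U_i)}(U_i+mX_i)\big].\tag{4}$$
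A *multiplier* is a family $\pi_{i,n}\ge0$, indexed by nodes $i$ and integers $n\ne0$, with $\sum_nn^2\pi_{i,n}<\infty$ and $\sum_nn\pi_{i,n}=1$ for each $i$.

**Condition A.** $2G^{-1}\succ MI+D+\frac12E$.

**Condition B.** There are a multiplier and $c>0$ such that, for all $\omega\in(0,\pi]$ and $X\in\mathbb C^N$,
$$\sum_{i,n}\pi_{i,n}R_{i,n}(\omega,X)\le-c\big(\|KX\|^2+|z-1|^2\|JX\|^2\big).$$

### D. Commuting matrices

Suppose that $G,D,E$ commute, as they do in the multi-inner-loop realization UPP-MC of [1]. A *mode* is a triple $(g,d,e)$ of their eigenvalues on a common eigenvector. The vector $\mathbf 1$ gives the consensus mode $(\zeta,0,0)$. The others are disagreement modes.

**Lemma 2.** Let $\alpha,\beta\in(0,1]$ and $\chi=\alpha+\beta-\alpha\beta$. For $s\in[0,1]$ and each mode, put
$$r(s)=\ell\,\frac{\alpha\beta(1-s)-s}{\chi(1-s)+s},\qquad y=\frac{2s}{g}-\frac e2,$$
$$F(s)=y^2+y\,r(s)+s(d-m)(d+M-2y).\tag{5}$$
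Suppose that $F>0$ on $[0,1]$ for every disagreement mode. Suppose also that $F(s)/s$, extended continuously, is positive on $[0,1]$ for the consensus mode. Then Condition B holds.

*Proof.* See Appendix D.

## IV. Existing Algorithms as Specializations

We consider three families of commuting triples.

**1) Tracking family.** Every disagreement mode satisfies $g\le\zeta$ and $g(d+e)^2\ge4e$. The second inequality says that the iteration with $f_i=0$ has real characteristic roots. It holds with equality for the following methods.

- DIGing has $G=\mu I$, $D=(I-W^2)/\mu$ and $E=(I-W)^2/\mu$.
- Aug-DGM with $W\succ0$ has $G=\mu W^2$, $D=(W^{-2}-I)/\mu$ and $E=(W^{-1}-I)^2/\mu$.

**2) Scalar UPP-SC.** Here $G=\mu I$ and $D=E=\rho L$. This includes UPP-SC-OPT [1], where $L$ is a Chebyshev polynomial of the graph Laplacian. It also includes EXTRA, where $\rho L=(I-W)/(2\mu)$.

**3) Proximal family.** Here $G^{-1}=\zeta^{-1}I+\kappa D$, $E=\vartheta D$ and $GD\preceq\frac12I$, with $\kappa\in[0,1]$ and $\vartheta\in(0,1]$. The case $\kappa=0$ is L-ADMM [10] in this parameter range. Exact diffusion with $W\succeq0$ is the case $\kappa=\vartheta=1$ and $G=\mu(I+W)/2$.

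## V. Convergence Analysis

### A. The convergence region

**Theorem 1.** Suppose that Assumption 1 and Conditions A and B hold. There is a constant $C$, depending only on $G,D,E,m,M$, such that for all $T\ge1$,
$$\frac1T\sum_{k=0}^{T-1}\Gamma(\mathbf x^k)\le\frac CT\big(f(\bar x^0)-f^*+\|K\mathbf x^0\|^2+\|\mathbf x^1-\mathbf x^0\|^2\big).$$
If also $\|\nabla f\|^2\ge c_f(f-f^*)$ for some $c_f>0$, then $\Gamma(\mathbf x^k)$ and $f(\bar x^k)-f^*$ decay geometrically.

*Proof.* See Appendices A and B.

**Theorem 2.** (i) If Condition A fails, UPP does not converge for $f_i(x)=Mx^2/2$ from some initial point.

(ii) If Condition B fails, then for every $\eta>0$ there are coercive $f_i\in\mathcal F_{m+\eta,M+\eta}$, in finite dimension, for which UPP has a periodic orbit with $\Gamma$ constant and positive.

*Proof.* See Appendix C.

Hence the supremum of the $t$ for which UPP converges on $\mathcal F_{tm,tM}$ equals the supremum of the $t$ for which the test holds.

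### B. Closed-form thresholds

For commuting matrices, consider the following inequalities, imposed on every disagreement mode:
$$\text{(C1)}\ \ \zeta M<2\ \text{ and }\ g\big(M+d+\tfrac e2\big)<2,\qquad \text{(C2)}\ \ d>m,\qquad \text{(C3)}\ \ e>\zeta mM.$$
Inequality (C1) is Condition A. Inequality (C2) says that the penalty exceeds the negative curvature. Inequality (C3) says that the dual variable can keep up with the moving average.

We call the triple *vertex-transitive* if a transitive group of node permutations commutes with $G,D,E$. Polynomials in the Laplacian of a ring, torus or hypercube have this property.

**Theorem 3.** Let $G,D,E$ commute. For convergence on $\mathcal F_{m,M}$:

1. (C1) and (C2) are necessary. For vertex-transitive triples, (C3) is also necessary.
2. In the tracking family, (C1)–(C3) are sufficient.
3. For scalar UPP-SC with $m=M$, (C1) and (C2) are sufficient.
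4. In the proximal family with $\zeta M\le\vartheta/8$, (C2) is sufficient.

In cases 2–4, the rates of Theorem 1 hold.

*Proof.* See Appendix E.

In particular, on every network, scalar UPP-SC converges on all $M$-smooth problems if and only if
$$\rho\lambda_{\min}^+(L)>M\qquad\text{and}\qquad \mu\big(M+\tfrac32\rho\lambda_{\max}(L)\big)<2.$$

For DIGing, (C1) and (C3) become
$$\mu<\min\Big\{\frac{1-\sigma_2}{\sqrt{mM}},\ \frac{(1+\sigma_N)^2}{2M}\Big\}.$$
These imply (C2), since $\min\{1-\sigma,(1+\sigma)^2/2\}\le1-\sigma^2$ on $(-1,1)$. For Aug-DGM, the three conditions reduce to $\mu M<2$ and $\mu\sqrt{mM}<(1-\sigma_2)/\sigma_2$.

For exact diffusion with $m=M$, (C2) reads $\mu M<(1-\sigma_2)/(1+\sigma_2)$. This implies $\mu M\le1/8$ when $\sigma_2\ge7/9$. Table I follows.

### C. Tight complexity of scalar UPP-SC

Let $\kappa_L=\lambda_{\max}(L)/\lambda_{\min}^+(L)$. Initialize with $K\mathbf x^0=\mathbf q^0=0$, and put $\Delta_0=f(\bar x^0)-f^*+\|\nabla\tilde f(\mathbf x^0)\|^2/m$.

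**Theorem 4.** (i) Take $\mu^{-1}=\max\{2M,64m\kappa_L\}$ and $\rho^{-1}=4\mu\lambda_{\max}(L)$. Under Assumption 1, $\sum_{k\ge0}\Gamma(\mathbf x^k)\le4\Delta_0/\mu$.

(ii) Take any $\mu,\rho$ for which scalar UPP-SC is convergent on $\mathcal F_{m,M}$. For every $\Delta_0>0$ and $0<\epsilon\le m\Delta_0/6$, some problem with this $\Delta_0$ has $\Gamma(\mathbf x^k)>\epsilon$ for all $k\le(M+m\kappa_L)\Delta_0/(8\epsilon)$.

*Proof.* See Appendix F.

The best convergent tuning therefore takes $\Theta((M+m\kappa_L)\Delta_0/\epsilon)$ iterations. If $m=M$ and $L$ is a Laplacian with condition number $\gamma$, this is $\Theta(M\gamma\Delta_0/\epsilon)$ on every network.

**Remark 1.** A Chebyshev polynomial of degree $\lceil\sqrt\gamma\rceil$ gives $\kappa_L=O(1)$, so Theorem 4 yields the $O(M\sqrt\gamma/\epsilon)$ communication bound stated in [1]. The parameter conditions of [1, Theorem 4] cannot be met as written. They require both $\mu^{-1}I-\rho L\succ0$ and $\rho\lambda_{\min}^+(L)>18/\mu$. Theorem 4(i) supplies feasible parameters.

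## VI. Numerical Examples

Both examples are evaluations of the formulas above.

*A ring.* Take the 50-node ring used in [1], with Laplacian $H$ and $W=I-H/4$. Then $1-\sigma_2=\sin^2(\pi/50)$ and $\sigma_N=0$. The thresholds on $\mu M$ are approximately $0.001971$ for EXTRA, $0.001975$ for exact diffusion and $0.003943$ for DIGing.

*A three-cycle.* Outside the three families, (C1)–(C3) need not suffice. Take $N=2$, $m=M=0.1$, $G=I$, $D=0.11K$ and $E=2.9K$, which satisfy all three. For $\omega=2\pi/3$ and $X=(1,-1)$, we have $U=-(0.06+0.05\,\mathrm j/\sqrt3)X$. Thus $R_{i,\pm1}=0.04175\mp0.025>0$. By Lemma 1 with all function values zero, this harmonic is an orbit of UPP for coercive objectives.

## VII. Conclusion

We have characterized, up to its boundary, the region of constant UPP parameters that converge on all smooth nonconvex problems. For three families, the test reduces to explicit inequalities. Time-varying and Hessian-dependent matrices are outside this analysis. For gradient tracking on networks that are not vertex-transitive, the threshold is determined by Theorems 1 and 2, but we have no closed form for it.

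## VIII. Appendix

### A. Translation-invariant inequalities

Put $\xi^k=K\mathbf x^k+J\mathbf v^k$. Then $K\mathbf x^k=K\xi^k$ and $\mathbf v^k=J\xi^k+K(\xi^{k+1}-\xi^k)$. By (3), $J\mathbf u^k$ and $\Delta\mathbf u^k$ are fixed linear combinations of $\xi^k,\xi^{k+1},\xi^{k+2}$. Also,
$$\Gamma(\mathbf x^k)\le C(\|\xi^k\|^2+\|\xi^{k+1}\|^2).\tag{6}$$

Define
$$h_i^k=\langle u_i^k,(K\mathbf x^k)_i\rangle+\sum_{0\le l<k}\langle(K\mathbf u^l)_i,(J\mathbf v^l)_i\rangle,\qquad \phi_i^k=f_i(x_i^k)-h_i^k,$$
$$Q_{i,n}^k=R(x_i^k,u_i^k;x_i^{k+n},u_i^{k+n})-(h_i^{k+n}-h_i^k).$$
We have $\sum_ih_i^k=\langle\mathbf u^k,K\mathbf x^k\rangle$. Lemma 1 and smoothness therefore give
$$\phi_i^{k+n}-\phi_i^k\le Q_{i,n}^k,\qquad \Big|\sum_i\phi_i^k-f(\bar x^k)\Big|\le\tfrac M2\|K\mathbf x^k\|^2.\tag{7}$$

In $Q_{i,n}^k$, write $K\mathbf u^l=\mathbf u^l-J\mathbf u^l$, and write each $u_i^l$ as $u_i^k$ plus increments. The coefficient of $u_i^k$ is $((I-K-J)(\mathbf x^{k+n}-\mathbf x^k))_i=0$. Hence $Q_{i,n}^k$ is a fixed quadratic form in the $\xi^l$ with $\min(k,k+n)\le l\le\max(k,k+n)+1$. Its coefficients do not depend on the dimension.

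For $\omega\in[0,\pi]$, let $Q_{i,n}(\omega,\Xi)$ be the value of this form on $\xi^k=\Xi z^k$. It is a Hermitian form in $\Xi$, continuous in $\omega$. The amplitudes of $\mathbf v^k$ and $\Delta\mathbf u^k$ are
$$A=J\Xi+(z-1)K\Xi,\qquad Y=-\big((z-1)G^{-1}+D\big)A-zE\Xi.$$
For $\omega>0$, this signal comes from the harmonic with $X=A/(z-1)$ and $U=Y/(z-1)$. For that harmonic,
$$R_{i,n}=Q_{i,n}+nb_i,\qquad b_i=\operatorname{Re}\big[\overline{(KU)_i}(J\Xi)_i\big],\qquad \sum_ib_i=0.\tag{8}$$
So Condition B says exactly that $\sum_{i,n}\pi_{i,n}Q_{i,n}(\omega,\Xi)\le-c\|\Xi\|^2$.

Equations (4) and (8) also give
$$Q_{i,n}=n(Q_{i,1}-S_i)+\Phi_nS_i+\Omega_n\operatorname{Im}(\overline{Y_i}A_i),\tag{9}$$
where
$$S_i=\frac\ell8|A_i|^2-\frac{|Y_i-\frac{M-m}2A_i|^2}{2\ell},\qquad \Phi_n=\frac{\sin^2(n\omega/2)}{\sin^2(\omega/2)},\qquad \Omega_n=\frac{n\sin\omega-\sin n\omega}{4\sin^2(\omega/2)}.$$
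Identity (9) extends to $\omega=0$, where $\Phi_n=n^2$ and $\Omega_n=0$.

For $n>0$,
$$n\sin\omega-\sin n\omega=\sin\omega\sum_{l=0}^{n-1}\big(1-\cos((n-1-2l)\omega)\big)\in[0,n^2\omega\sin\omega].$$
Thus $|\Omega_n|\le n^2$, and also $\Phi_n\le n^2$. It follows that $|Q_{i,n}|\le Cn^2\|\Xi\|^2$. For $\omega$ bounded away from zero, the bound improves to $C|n|\|\Xi\|^2$.

### B. Proof of Theorem 1

*(i) A decreasing sequence.* By the bound on $Q_{i,n}$, we may truncate the multiplier to $|n|\le\bar n$ and renormalize it, at the cost of halving $c$.

The form $-\sum\pi_{i,n}Q_{i,n}^k-c\|\xi^k\|^2$ then involves only the window $\xi^{k-\bar n},\dots,\xi^{k+\bar n+1}$. Its symbol, the matrix representing its values on signals $\Xi z^k$, is positive semidefinite on the unit circle.

The matrix Fejér–Riesz theorem [20] factors such a trigonometric polynomial as $B(z)^*B(z)$, with $B$ a polynomial of no larger degree. The form therefore has the same symbol as a sum of squares on the window. Two forms with the same symbol differ by a telescoping term, as one sees by shifting each product to the start of the window. Hence there is a fixed quadratic form $P^k$ on the window with
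$$\sum_{i,n}\pi_{i,n}Q_{i,n}^k\le-c\|\xi^k\|^2+P^k-P^{k+1}.$$

Define
$$V^k=P^k+\sum_i\Big(\sum_{n>0}\pi_{i,n}\sum_{l=0}^{n-1}\phi_i^{k+l}-\sum_{n<0}\pi_{i,n}\sum_{l=n}^{-1}\phi_i^{k+l}\Big).$$
For each node, the coefficients of the $\phi_i^{k+l}$ add up to one. Using (7) in both time directions, we obtain for $k\ge\bar n$
$$V^{k+1}\le V^k-c\|\xi^k\|^2,\qquad |V^k-f(\bar x^k)|\le C\sum_{l=k-\bar n}^{k+\bar n+1}\|\xi^l\|^2.\tag{10}$$

*(ii) Linear stability.* We show that (2) with $\nabla\tilde f(\mathbf x)=M\mathbf x$ is stable on the space $J\mathbf q=0$. Its only fixed point is zero. Any eigenvalue $z\ne1$ satisfies $(Z(z)+MI)X=0$ for a unit vector $X$.

Put $1/g=X^*G^{-1}X$, $d=X^*DX$ and $e=X^*EX$. Then
$$(z-1)^2+g(M+d)(z-1)+gez=0,$$
and Condition A gives $g(M+d+e/2)<2$. If $e=0$, then $z=1-g(M+d)\in(-1,1)$. If $e>0$, the quadratic is positive at $\pm1$ and its constant term has modulus below one, so $|z|<1$.

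*(iii) The bound $V^k\ge f^*$.* Fix $k\ge\bar n$. Apply Lemma 1(ii) to each $f_i$, preserving the data up to time $k+\bar n+2$. Run UPP on the $\hat f_i$ from the same initial point. The resulting sequence $\hat V^l$ satisfies (10), and $\hat V^k=V^k$.

The new iteration is a stable linear system with bounded input, so its trajectory is bounded. Since $\sum_i\hat f_i\ge f^*$, the second part of (10) bounds $\hat V^l$ from below. The first part then gives $\hat\xi^l\to0$. Applying the second part again gives $\lim_l\hat V^l\ge f^*$. By monotonicity, $V^k\ge f^*$.

*(iv) Rates.* We now have $c\sum_{k\ge\bar n}\|\xi^k\|^2\le V^{\bar n}-f^*$. By (3) and $\|\Delta\mathbf u^k\|\le M\|\mathbf v^k\|$, the quantity $\|K\mathbf x^k\|^2+\|\mathbf v^k\|^2$ grows by at most a constant factor per step. This bounds the initial terms $\|\xi^k\|^2$. With (7) and (10), it also gives
$$V^{\bar n}\le f(\bar x^0)+C(\|K\mathbf x^0\|^2+\|\mathbf v^0\|^2).$$
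The first claim follows from (6).

Under the P-Ł condition, $f(\bar x^k)-f^*\le C\Gamma(\mathbf x^k)$. For $k\ge2\bar n$, (6) and (10) then give
$$V^{k+\bar n+2}-f^*\le V^k-f^*\le C(V^{k-\bar n}-V^{k+\bar n+2}).$$
So $V^k-f^*$ decays geometrically, and the second claim follows. ∎

### C. Proof of Theorem 2

If Condition A fails, $Z(-1)+MI$ has a nonnegative eigenvalue. The matrix $Z(z)+MI$ is negative definite as $z\to-\infty$, so it has a null vector $X$ for some real $z\le-1$. Then $\mathbf x^k=Xz^k$ is a trajectory for $f_i=Mx^2/2$. This proves (i).

For (ii), we seek finitely many harmonics, not all zero, with a common period, such that their values $R_{i,n}$ have a nonnegative sum for all $i,n$. Place them in orthogonal planes. Since $R$ is additive over planes, Lemma 1 with zero function values supplies coercive objectives having this orbit. Along it, $\Gamma$ is constant. It is positive, because a nonzero harmonic with $KX=0$ has $JU\ne0$.

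For a measure $\nu$ on pairs $(\omega,\Xi)$, write $\nu[\cdot]$ for the integral. The part of $\nu$ at one frequency can be replaced by finitely many vectors, by diagonalizing the integral of $\Xi\Xi^*$. At $\omega=0$ the forms are real, so these vectors can be taken real.

*Step 1: separation.* Let $\mathcal K=[0,\pi]\times\{\|\Xi\|=1\}$. The functions $\sum\pi_{i,n}Q_{i,n}$, over finitely supported multipliers, form a convex subset of $C(\mathcal K)$. Since Condition B fails, this set misses the open cone of strictly negative functions. By the Hahn–Banach theorem, some probability measure $\nu$ satisfies $\sum\pi_{i,n}\nu[Q_{i,n}]\ge0$ for all these multipliers.

For $n,n'>0$, we may add weights $t/n$ at lag $n$ and $t/n'$ at lag $-n'$, for any $t>0$. Hence $\nu[Q_{i,n}]/n\ge-\nu[Q_{i,-n'}]/n'$. Put $\delta_i=\inf_{n>0}\nu[Q_{i,n}]/n$. Testing also with one positive lag per node gives
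$$\nu[Q_{i,n}]\ge n\delta_i\quad\text{for all }i,n,\qquad \sum_i\delta_i\ge0.\tag{11}$$

*Step 2: a degenerate case.* Suppose every node $i$ has a lag $n_i\ne0$ with $\nu[\Phi_{n_i}(|A_i|^2+|Y_i|^2)]=0$. The pair $(A,Y)$ never vanishes on $\mathcal K$. So $\nu$ is supported on the finitely many nonzero multiples of the numbers $2\pi/|n_i|$.

Then $\nu[R_{i,n}]$ is periodic in $n$ and is at least $n(\delta_i+\nu[b_i])$. This slope must be zero, and we have the required harmonics.

*Step 3: creating a margin.* Otherwise, some node $i_0$ has no such lag. Replace $(m,M)$ by $(m+\eta,M+\eta)$. This changes $Q_{i,n}$ by $\Phi_n$ times the change in $S_i$, which is positive unless $A_i=Y_i=0$. So (11) persists, and its first inequality is strict at $i_0$ for every $n\ne0$.

Add a unit mass at $(\omega,\Xi)=(0,t\mathbf 1)$, which represents a uniform drift. It contributes $t^2(a_0n^2-a_1n)$ to each $\nu[Q_{i,n}]$, where $a_0=mM/(2\ell)$ and $a_1=\mathbf 1^{\mathsf T}G^{-1}\mathbf 1/N$. We choose $t>0$ and adjust the $\delta_i$ as follows.

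- If $\sum_i\delta_i>0$, take $Na_1t^2=\sum_i\delta_i$ and subtract $a_1t^2$ from every $\delta_i$.
- If $\sum_i\delta_i=0$, subtract $a_1t^2$ from $\delta_i$ for $i\ne i_0$, and add $(N-1)a_1t^2$ to $\delta_{i_0}$. The margin at $i_0$ changes by $t^2(a_0n^2-Na_1n)$. This is at least $t^2a_0n^2/2$ except at finitely many lags, where the strict inequalities suffice for small $t$.

Finally, discard the mass on $(0,\omega_1)$ for a small $\omega_1$. Since $|Q_{i,n}|\le Cn^2$ on $\mathcal K$, the resulting measure satisfies, for some $\eta_0>0$,
$$\nu[Q_{i,n}]-n\delta_i\ge\eta_0n^2,\qquad \sum_i\delta_i=0.\tag{12}$$
Divide by $n^2$ and let $n\to\infty$. By (9), the sum of $S_i$ over the vectors at frequency zero is at least $\eta_0$.

*Step 4: closing the orbit.* Let $T$ be large and $\omega_0=2\pi/T$. Round the frequencies in $[\omega_1,\pi]$ down to multiples of $\omega_0$. Move the real vectors at frequency zero to $\omega_0$. In doing so, replace the drift vector $t\mathbf 1$ by $t\mathbf 1+(1-z^{-1})E^\dagger\mathbf a$, where $E^\dagger$ is the pseudoinverse and the real vector $\mathbf a\perp\mathbf 1$ is chosen below. We obtain finitely many harmonics of period $T$.

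As $T\to\infty$, the sum of their values $Q_{i,n}$ tends to $\nu[Q_{i,n}]$ for each $n$.

The sum of their values $b_i$ also converges. For the rounded frequencies this follows from continuity. For real $\Xi$, the amplitude $Y$ is a real polynomial in $z$ and $\operatorname{Re}(1/(z-1))=-1/2$, so $\operatorname{Re}U$ converges. The correction to the drift vector changes $U$ by $-\mathbf a+o(1)$. The limiting vector of sums is therefore $\mathbf b^\infty-t\mathbf a$, where $\mathbf b^\infty\perp\mathbf 1$ does not depend on $\mathbf a$.

Choose $\mathbf a=(\mathbf b^\infty+\delta)/t$. By (8) and (12), the sum $R_{i,n}^{(T)}$ of the values $R_{i,n}$ has a positive limit for each fixed $n\ne0$.

For $|n|\le T/2$ we have $\Phi_n(\omega_0)\ge4n^2/\pi^2$. For the vectors moved to $\omega_0$, we have $\operatorname{Im}(\overline{Y_i}A_i)\to0$. Thus (9) gives, uniformly in such $n$,
$$R_{i,n}^{(T)}\ge\big(4\eta_0/\pi^2-o(1)\big)n^2-C|n|,$$
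with $C$ independent of $T$. This covers all but a fixed finite set of lags, and the positive limits cover the rest. For large $T$, therefore, $R_{i,n}^{(T)}\ge0$ for $|n|\le T/2$, and by periodicity for all $n$. ∎

### D. Proof of Lemma 2

Put $a=(1-\alpha)/(1+\alpha)$ and $b=(1-\beta)/(1+\beta)$. At every node take $\pi_{-1}=a$ and $\pi_n=(1-ab)(1-b)b^{n-1}$ for $n\ge1$, with all other weights zero. Since $\sum n\pi_n=(1-a)/(1-b)>0$, these weights become a multiplier after scaling.

With $t=\tan(\omega/2)$,
$$\Psi:=\sum_n\pi_n(1-z^{-n})=\frac{(1-z^{-1})(1-az)}{1-bz^{-1}}=\frac{2(1+a)}{1+b}\cdot\frac{t^2(\chi+t^2)+\mathrm jt\big(\alpha\beta-(1-\alpha-\beta)t^2\big)}{(1+t^2)(\beta^2+t^2)}.$$
Let $s=\sin^2(\omega/2)=t^2/(1+t^2)$. Then $\operatorname{Re}\Psi/s$ is bounded below by a positive constant, and
$$r(s)=\ell s\Big(\frac{\operatorname{Im}\Psi}{t\operatorname{Re}\Psi}-1\Big).$$

On a mode, $Z=d-y+\mathrm jy/t$. The sum in Condition B splits over an orthonormal common eigenbasis. By (4), a mode of unit amplitude contributes
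$$-\frac yt\operatorname{Im}\Psi-\frac{\operatorname{Re}\Psi}{\ell}\Big(\frac{y^2}{t^2}+(d-y-m)(d-y+M)\Big)=-\frac{\operatorname{Re}\Psi}{\ell s}F(s).$$
The case $\omega=\pi$ follows by continuity. Since $|z-1|^2=4s$, Condition B follows. ∎

### E. Proof of Theorem 3

*1) Necessity.* Theorem 2(i) gives (C1), so assume it holds. Then $0<ge<4$ on each disagreement mode.

Suppose $d\le m$ on a disagreement mode with unit eigenvector $\varphi$. Choose $\omega$ with $4\sin^2(\omega/2)=ge$, so that $Z=d$ on this mode. Let every $f_i$ equal $-dx^2/2$ on $[-1,1]$, continued differentiably with second derivative $M$ outside. Then $\mathbf x^k=\cos(k\omega)\varphi$ solves (3), and its disagreement does not tend to zero.

Suppose next that $e\le\zeta mM$ on a disagreement mode of a vertex-transitive triple. The projector onto its joint eigenspace has constant diagonal. Hence that space has a basis matrix whose rows $\varphi_i$ are unit vectors with $\sum_i\varphi_i=0$. With $c=\sqrt{e/\zeta}$, define
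$$f_i(a,b)=c\,a\langle\varphi_i,b\rangle+\tfrac{M-m}2\|b\|^2,\qquad a\in\mathbb R.$$
The Hessian eigenvalues are among $M-m$ and the roots of $\lambda^2-(M-m)\lambda-c^2$. They lie in $[-m,M]$ because $c^2\le mM$. The sum of the $f_i$ has minimum zero.

The points $x_i^k=(-k\zeta c,\varphi_i)$ have gradients $u_i^k=(c,(M-m-ke)\varphi_i)$. They satisfy (3), and $\Gamma$ is constant and positive along them.

*2) Tracking family.* Apply Lemma 2 with $\beta=1$ and $\alpha=w/\ell$, so that $r(s)=w(1-s)-\ell s$. On the consensus mode, $F(s)/s$ is affine, with endpoint values
$$2w/\zeta-mM\qquad\text{and}\qquad(2/\zeta-M)(2/\zeta+m).$$
On a disagreement mode, $F$ is quadratic. With $y_1=2/g-e/2$,
$$F(0)=\tfrac e2\big(\tfrac e2-w\big),\qquad F(1)=(y_1-d+m)(y_1-d-M).$$
Under (C1), all these values are positive, and $\alpha\le1$, provided that
$$\zeta mM/2<w<\min\{\ell,e/2\}\quad\text{on every disagreement mode}.\tag{13}$$
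Such a $w$ exists by (C1) and (C3).

Write $F(s)=F(0)(1-s)^2+Bs(1-s)+F(1)s^2$. Expansion gives
$$B=d^2+de+\tfrac{e^2}2-\tfrac{2e}g+\big(d+\tfrac e2\big)(M-m)-mM+wy_1.$$
Using $2e/g\le(d+e)^2/2$, $w\ge gmM/2$ and $y_1>0$, we obtain
$$B\ge\tfrac{d^2}2+d(M-m)-\tfrac{ge}4mM.$$

If $ge\le2$, then $B>0$, because $d>m$ makes the first two terms exceed $mM/2$.

If $ge>2$, put $\lambda=\sqrt{ge}\in(1,2)$. The defining inequality of the family gives $gd\ge\lambda(2-\lambda)$. Then (C1) gives $gM<(2-\lambda)^2/2\le gd/2$. Hence $mM<d^2/4$, and again $B>0$. So Lemma 2 applies.

*3) Scalar UPP-SC.* Rescale the objectives so that $\mu=1$. Then $g=\zeta=1$, $e=d$ and $M<d<\frac23(2-M)$. In particular, $M<4/5$.

Use the multiplier of part 2 with $w=2M^2/(4-M)$. Since $M^2<2w<M$, (13) holds. Substituting $s=y/2+d/4$ in (5) gives
$$F=\Big(1-d-\frac w2\Big)y^2+\frac{d-M}4\big(d(d+M)-wy\big).$$
If the leading coefficient is negative, $F$ is concave and positive at both endpoints. Otherwise $F>0$, because $wy\le2w<2M^2<d(d+M)$. So Lemma 2 applies.

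*4) Proximal family.* Rescale so that $\zeta=1$. Condition A holds, since $g(M+d+e/2)\le1/8+3/4$. Put
$$s_0=\frac{\vartheta m}{4(1+\kappa m)}\le\frac{\vartheta^2}{32},\qquad y_*=2(1+\kappa m)(s-s_0).$$
Choose $\alpha,\beta$ with product $s_0/(1-s_0)$ and sum $(\vartheta/2+s_0)/(1-s_0)$. The sum is at most one, and its square is at least four times the product. So $\alpha,\beta\in(0,1]$.

Now $\chi=\vartheta/(2(1-s_0))$ and $r=-cy_*$, where
$$c=\frac{c_0\chi}{\chi+(1-\chi)s},\qquad c_0=\frac{\ell}{\vartheta(1+\kappa m)}\in\Big(\frac M\vartheta,\frac14\Big].$$

On a disagreement mode, let $\delta=d-m>0$. Then $y=y_*+\delta(2\kappa s-\vartheta/2)$, and
$$F=(1-c)y^2-2(1-c\kappa)s\delta y+s\delta^2+\delta\big(s\ell-c\vartheta y/2\big).$$
This is positive when $y\le0$, since $s$ and $y$ cannot both vanish.

For $y>0$, the bound $y<2s(1+\kappa d)$ gives $c\vartheta y/2<s\ell+c\kappa s\delta$. Therefore
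$$F>\tfrac34y^2-(1-c\kappa)s\big(y^2-(y-\delta)^2\big).$$
The right side is nonnegative if $s\le3/4$. If $s>3/4$, then $gd\le1/2$ gives $y>5d/2>2\delta$, and it is nonnegative again.

On the consensus mode,
$$F/s\ge2(1-c)y_*+m(\vartheta-M),$$
which is positive for $s\ge s_0$. For $s=xs_0$ with $0\le x<1$, we have $2y_*=-\vartheta m(1-x)$. Also $c\ge c_0(1-s/\chi)$ and $s_0/\chi\le m/2$, so $1-c\le(1-c_0)(1+x)$. Hence $F/s\ge m(\vartheta c_0-M)>0$, and Lemma 2 applies. ∎

### F. Proof of Theorem 4

*(i)* Rescale so that $\mu=1$. Then $M\le1/2$ and $16mK\preceq D\preceq I/4$. We omit $k$ and mark the next iterate by $+$. As in [8], we add a correction to the augmented Lagrangian:
$$\Lambda=\tilde f(\mathbf x)+\langle\mathbf q,\mathbf x\rangle+\tfrac12\|\mathbf x\|_D^2,\qquad \Theta=\|\mathbf v\|_{I-D}^2+\|\mathbf x^+\|_D^2,\qquad V=\Lambda+\frac{\Theta}{8m}.$$
Smoothness and (2) give $\Lambda^+-\Lambda\le-\frac58\|\mathbf v\|^2+\|\mathbf x^+\|_D^2$.

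Put $\mathbf a=\Delta\mathbf u+m\mathbf v$. Cocoercivity and $\ell\le1$ give $\|\mathbf a\|^2\le\langle\mathbf a,\mathbf v\rangle$. Equation (3) reads
$$\mathbf v^++D\mathbf x^+=\mathbf v-\mathbf a-(D-mI)\mathbf v.$$
The squared norm of the left side is $\Theta^+-\|\mathbf x^+\|_D^2+\|D\mathbf x^+\|^2$. That of the right side is at most
$$(1+2m)\|\mathbf v\|^2-2\|\mathbf v\|_D^2+2\|(D-mI)\mathbf v\|^2\le\|\mathbf v\|_{I-D}^2+3m\|\mathbf v\|^2.$$
So $\Theta^+-\Theta\le3m\|\mathbf v\|^2-16m\|\mathbf x^+\|_D^2$, and
$$V^+-V\le-\tfrac14\|\mathbf v\|^2-\|\mathbf x^+\|_D^2.$$

Substituting $\mathbf q=-K(\mathbf v+\mathbf u+D\mathbf x)$ gives
$$\Lambda\ge f(\bar x)-\tfrac38\|K\mathbf x\|^2-\langle\mathbf v,K\mathbf x\rangle.$$
Also $\Theta\ge\frac12\|\mathbf v\|^2+\frac12\|\mathbf x\|_D^2$, so $\Theta/(8m)\ge4\|\mathbf v\|^2+\|K\mathbf x\|^2$. Therefore $V\ge f^*$.

Finally, $V^0-f^*\le\Delta_0$ and $\Gamma(\mathbf x)\le\|\mathbf v\|^2+\|\mathbf x\|_D^2$. Summing and undoing the scaling proves (i).

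*(ii)* By (C1) and (C2), $2/\mu>M+m\kappa_L$. Give every node the same function on $\mathbb R$. Its derivative equals $-c$ for $x\le x_1$, then rises with slope $M$ to zero and stays there. Start at zero, and take $Nc^2=2\epsilon$.

Choose $x_1$ so that $\Delta_0=Ncx_1+\epsilon/M+2\epsilon/m$. Then $Ncx_1\ge\Delta_0/2$. UPP reduces to gradient descent, so $\Gamma(\mathbf x^k)=2\epsilon$ while $k\mu c\le x_1$. This includes every $k\le\Delta_0/(4\mu\epsilon)$, which proves (ii). ∎
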